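# Conservative Bandits and the Law of the Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Shariff, Lattimore and Szepesvári (2016) build conservative algorithms for adversarial bandits from regret bounds that hold in all rounds simultaneously. We determine how small such a bound can be. With $K$ alternatives and a default arm of known reward $\mu_0$, the optimal almost-sure growth of the regret is $c^*\sqrt{t\log\log t}$. If $\mu_0\le(1-K^{-1/2})/2$, then $c^*=\sqrt{(K-1)/2}$ exactly; this case includes the ordinary $K$-armed bandit. If $\mu_0\ge1/2$, the default arm makes uniformity in time strictly costly. The constant then exceeds its fixed-horizon value by a factor $1+e^{-4K+O(\log K)}$, where the exponent is established by matching upper and lower bounds.

## 1 Introduction

The manager of Norvale, a fictional online shop, lets a bandit algorithm choose her front page. It keeps revenue above 90% of what the old design would have earned. Her board now wants a second promise: a curve that the shortfall relative to the *best* design will never cross. The board may inspect the books on any day, and customers' tastes may change arbitrarily. How low a curve can she promise?

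Wu et al. (2016) call such a curve *admissible*, and their adversarial guarantee has it as its leading term. They obtain the curve $7\sqrt{Kt\log K}\log(4t^2/\delta)$ by a union bound over rounds. This leaves open both the right growth rate and the role of the default arm. The default needs no exploration, so one might expect it to have no effect.

Our contributions are as follows. **(i)** We give a conservative algorithm whose regret grows at most as $\sqrt{t\log\log t}$, with an explicit constant, against adaptive adversaries. **(ii)** We prove a lower bound for all algorithms, using oblivious adversaries. The constants coincide when the default's reward is low. **(iii)** When the default's reward is at least $1/2$, we construct an adversary that uses the default to force a constant strictly above the fixed-horizon one. **(iv)** We show that the relative excess is $e^{-4K}$, up to factors polynomial in $K$. **(v)** Both bounds also hold at finite times, with $\log\log t$ replaced by $\log\log t+\log(1/\delta)$.

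### 1.1 Previous Work

High-probability bounds for adversarial bandits begin with Exp3.P (Auer et al., 2002). For a known horizon $n$ and confidence level $\delta$, Neu (2015) obtains the leading term $2\sqrt{2Kn\log(K/\delta)}$. Audibert and Bubeck (2010) remove the $\log K$ for oblivious adversaries, while Bacchiocchi et al. (2026) show that adaptive adversaries can force it. The closest lower bound is due to Gerchinovitz and Lattimore (2016), who force regret $\frac1{27}\sqrt{(K-1)n\log(1/4\delta)}$ with probability $\delta/2$. These results concern a single round and leave constant factors open. Pogodin and Lattimore (2019) study almost-sure regret when the arms are linearly separated.

Lattimore (2015), Müller et al. (2025) and Hu et al. (2026) study the cost of protecting a baseline in expectation. The effect found here is different, since it comes from the presence of the default and persists without any constraint. With full information, unknown horizons are known to change minimax constants (Luo and Schapire, 2014; Harvey et al., 2020). Like those works, our adversary stops at a random time.

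We take the idea of adding confidence bonuses to importance-weighted estimates from Exp3.P. Centring an estimate only when its sampling probability is large follows Zimmert and Seldin (2021). Our confidence boundary uses standard peeling (Darling and Robbins, 1967; Howard et al., 2021).

## 2 Conservative Adversarial Bandits

There are $K\ge2$ *alternatives* $1,\dots,K$ and a default arm $0$. In round $t$ the adversary chooses rewards $X_{t,i}\in[0,1]$, where $X_{t,0}=\mu_0\in[0,1)$ is known. The learner draws $I_t$ and observes $X_{t,I_t}$. An adaptive adversary may use the past, but not the current draw. Write

$$R_{t,i}=\sum_{s\le t}(X_{s,i}-X_{s,I_s}),\qquad R_t=\max_{0\le i\le K}R_{t,i},$$

and let $T_i(t)$ count the plays of arm $i$ up to round $t$. Given $\alpha\in(0,1]$, an algorithm is *conservative* if it always satisfies $\sum_{s\le t}X_{s,I_s}\ge(1-\alpha)\mu_0t$ for all $t$.

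Let $c^*$ be the infimum of those $c$ for which some conservative algorithm satisfies, against every adversary,

$$\limsup_{t\to\infty}\frac{R_t}{\sqrt{t\log\log t}}\le c\quad\text{almost surely.}$$

Put

$$k=\sqrt{K-1},\qquad \bar\mu=\max\{\mu_0,\tfrac12\},\qquad \sigma^2=\bar\mu(1-\bar\mu),\qquad c_0=\sqrt2\,\sigma k,$$

$$\gamma_-=\frac{e^{-4K-4}}{2K^2(K+1)^2},\qquad \gamma_+=\left[\Big(\frac{e^{K-1}}{2K}\Big)^4-1\right]^{-1},$$

with $\gamma_+=\infty$ when $K=2$. Finally, let $\kappa=\max\{(K-1)\sigma^2,\,K\mu_0(1-\mu_0)\}$ and

$$c_-=c_0\big(1+\gamma_-\mathbf 1\{\mu_0\ge\tfrac12\}\big),\qquad c_+=\min\{\sqrt{2\kappa},\ c_0(1+\gamma_+)\}.$$

**Theorem 1.** *For every $\alpha$ we have $c_-\le c^*\le c_+$. In particular:*

*(a) If $\mu_0\le(1-K^{-1/2})/2$, then $c^*=\sqrt{(K-1)/2}$.*

*(b) If $\mu_0\ge1/2$, then $c^*>c_0$ for every $K\ge2$, and*

$$c^*=\sqrt{2\mu_0(1-\mu_0)(K-1)}\,\Big(1+e^{-4K+O(\log K)}\Big).$$

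This follows from Corollary 3 and Theorem 5. For (a), the condition on $\mu_0$ gives $\kappa=(K-1)/4$. The ordinary $K$-armed bandit is the case $\mu_0=0$, because a play of the default can then be replaced by any arm whose reward is ignored. For $K=10$ and any $\mu_0$, the two bounds differ by a factor below $1+4\cdot10^{-11}$.

Throughout, $\delta\in(0,1/2]$ and $\ell_t=\log(\log(et)/\delta)$.

## 3 Upper Bound on the Regret

### 3.1 Restarting: A Naive Algorithm

Restarting Exp3.P on epochs of length $2^j$, with confidence levels $\delta/2j^2$, gives the order $\sqrt{Kt(\ell_t+\log K)}$. It loses constant factors through the restarts and through the variance of its estimates. The next algorithm avoids both losses.

### 3.2 The Algorithm

Fix $\theta\in(0,1/(4K)]$. Let $\Lambda_0=\log\frac{3(2K+1)}{\theta^2\delta}$ and $v_0=2(1+\theta)^4\theta^{-4}\Lambda_0$. Define

$$\Lambda(v)=\Lambda_0+\log\big(1+\log(1+v/v_0)\big),$$

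$$\psi(v)=(1+\theta)^2\sqrt{2(v_0+v)\Lambda(v)},\qquad \beta_t=(1+\theta)^2\sqrt{2\ell_t}.$$

**Algorithm 1.** Start with $G_{0,i}=0$ and $u_{1,i}=0$. In round $t$:

1. Let $\eta_t=1/(2(K+1)\sqrt t)$ and $\pi_{t,i}\propto\exp(\eta_tG_{t-1,i})$. Set $q_{t,i}=(1-(K+1)\eta_t)\pi_{t,i}+\eta_t$ for $0\le i\le K$.
2. Let $m_t=\mu_0$ if $q_{t,0}\ge\theta$, and $m_t=\bar\mu$ otherwise. Set $m_{t,0}=\mu_0$.
3. Call an alternative *light* if $q_{t,i}<\theta$. For light $i$ set $m_{t,i}=w_{t,i}=0$. For the other alternatives set $m_{t,i}=m_t$ and $w_{t,i}=(1-2m_t)(1/q_{t,i}-1)$.
4. Draw $I_t\sim p_t$, where $p_{t,i}=q_{t,i}+\theta^4u_{t,i}w_{t,i}$ for $i\ge1$ and the remaining mass is on arm $0$.
5. Set $\hat X_{t,i}=m_{t,i}+\mathbf 1\{I_t=i\}(X_{t,i}-m_{t,i})/p_{t,i}$.
6. For $i\ge1$, let $u_{t+1,i}$ be the projection of $u_{t,i}+w_{t,i}(\hat X_{t,i}-\mu_0)/\sqrt t$ onto $[0,1]$.
7. Let $N_{t,i}$ be the sum of $1/q_{s,i}$ over the rounds $s\le t$ in which $i$ is light, with $N_{t,0}=0$. Set
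$$G_{t,i}=\sum_{s\le t}\hat X_{s,i}+\psi(N_{t,i})-\psi(0)+B_{t,i}.$$

The perturbation in step 4 is a small side bet. It earns a profit whenever an arm's estimates are noisier than those of a Bernoulli($m_t$) arm, and this profit pays for the extra noise.

The *bonuses* $B_{t,i}$ follow one of two rules. For real $s>0$ write $q_i(s)=q_{\lceil s\rceil,i}$.

**Rule A.** Define a distribution $r(s)$ on the alternatives by $1-r_i=(1-q_i)\frac{K-1}{K-1+q_0}$. Let $a=(\kappa+\theta)/(K-1)$ and

$$B_{t,i}=\psi\Big(a\int_0^t\frac{1-r_i}{q_i}\,ds\Big)-\psi(0)\quad(i\ge1),\qquad B_{t,0}=0.$$

**Rule B** (for $K\ge3$). Let $z_0(s)=s^{-1}\int_0^sq_0$ and $\omega(s)=\min\{1,\beta_{\lceil s\rceil}/\sqrt s\}$. Set

$$B_{t,i}=\psi\Big(\sigma^2\int_0^t\frac{1-q_i}{q_i}\,ds\Big)-\psi(0)\quad(i\ge1),$$

$$B_{t,0}=\frac{\sigma}{2k}\int_0^t\omega\left[\frac{K(z_0+\gamma_+)}{2q_0}-1\right]ds.$$

Informally, the learner pays for its uncertainty about every alternative that it does not play. There are $K-1$ of these when it plays an alternative, but $K$ when it plays the default. Rule A absorbs the difference using the small variance of rewards near a low $\mu_0$. Rule B gives the default a credit, which is built up while $q_0$ is small and spent when $q_0$ rises.

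**Theorem 2.** *Let $c>c_+$. There are $\theta$, a rule and a constant $C$, depending only on $K,\mu_0,c$, such that against every adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_t\le\hat R_t:=c\sqrt{t\ell_t}+C(\sqrt t+\ell_t)\qquad\text{for all }t.\tag{1}$$

*Moreover, $\mathbb P\{\exists t\ge T:R_t>\hat R_t\}\to0$ as $T\to\infty$, uniformly over adversaries.*

Wu et al. (2016, Definition 6) ask for one algorithm that serves all confidence levels. By the last sentence, the algorithm with $\delta=1/2$ is admissible at level $\delta'$ with a curve $\hat R_t+T(\delta')$.

Their *safe-playing strategy* follows the base algorithm if $\sum_{s<t}X_{s,I_s}\ge(1-\alpha)\mu_0t$. Otherwise it pauses the base algorithm and plays the default. It is conservative by construction.

**Corollary 3.** *With safe playing, Algorithm 1 satisfies $R_t\le\hat R_t+t_0$ for all $t$ with probability at least $1-\delta$. Here $t_0=\max\{t:\alpha\mu_0t\le\hat R_t+\mu_0\}$, or $t_0=0$ if $\mu_0=0$. It also satisfies $\limsup R_t/\sqrt{t\log\log t}\le c$ almost surely.*

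*Proof.* This is the argument of Wu et al. (2016, Theorem 7). If $\mu_0=0$, no round is forced. Otherwise the base algorithm faces an adaptive adversary on its own rounds. If round $t$ is forced and $R'$ is the base algorithm's regret so far, then $\mu_0(t-1)-R'<(1-\alpha)\mu_0t$. Under (1) this gives $t\le t_0$. Almost surely the bound in (1) holds eventually, so only finitely many rounds are forced. Each adds at most 1 to the regret. ∎

**Remark 4** (known horizon). If only one known round $n$ matters, then for every $\mu_0$ and every $c>c_0$, a third bonus rule achieves (1) at $t=n$. The proof is in Appendix A.4.

## 4 Lower Bound on the Regret

A *table* is a deterministic assignment of rewards in $\{0,1\}$ to the alternatives in every round.

**Theorem 5.** *Let $0<c<c_-$. Consider any algorithm, conservative or not.*

*(a) On some table, almost surely $R_t>c\sqrt{t\log\log t}$ for infinitely many $t$.*

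*(b) There is $M=M(K,\mu_0,c)$ such that, if $\ell_n\ge M$ and $n\ge M\ell_n$, then on some table*

$$\mathbb P\Big\{\exists t\in[\sqrt{n\ell_n},n]:\ R_t>c\sqrt{t\ell_n}\Big\}>\delta.$$

Part (b) allows the algorithm to know $n$ and $\delta$. Comparing it with Remark 4 shows that the excess in Theorem 1(b) is a price of uniformity in time.

For $\mu_0\ge1/2$ the adversary makes all alternatives look slightly worse than the default. A learner that ignores the default ends with too much regret to it. A learner that uses the default samples some alternative too rarely, and the adversary may have hidden high rewards there.

## 5 Conclusion

The leading term in the adversarial guarantee of Wu et al. can be reduced to $(c^*+\varepsilon)\sqrt{t\log\log t}$ for any $\varepsilon>0$, and no constant below $c^*$ is possible. We determined $c^*$ exactly for low default rewards, and up to an exponentially small relative error for all others. Its exact value for $\mu_0\ge1/2$ remains open, as does the value of $\mu_0$ at which the excess first appears. Our bounds treat $K$ as fixed, and we have not optimized their lower-order terms or the additive dependence on $\alpha$.

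# Appendix

## A Proof of Theorem 2

Here $C$ denotes constants depending only on $K,\mu_0,\theta$. Conditional moments are taken given the past and the current reward vector.

Since $(v_0+v)\Lambda'(v)\le1\le\Lambda(v)$, the ratio $\psi(v)/(v_0+v)$ is nonincreasing. It equals $\theta^2$ at $v=0$. Hence $\psi$ is subadditive, $0<\psi'\le\theta^2$, and $\psi(0)\le C\ell_t$.

Because $1/q_{s,i}\le C\sqrt s$, every argument of $\psi$ used up to round $t$ is at most $Ct^2$. For such $v$ we have $\Lambda(v)\le\ell_t+C$, so

$$\psi'(v)\le\frac{\beta_t+C}{2\sqrt v},\qquad\psi(v)\le(\beta_t+C)\sqrt v+C\ell_t.\tag{2}$$

### A.1 Three lemmas

**Lemma 6.** *Let $S$ be a martingale with $S_0=0$, increments at most $2/\theta$ and predictable variation $\langle S\rangle$. Call $v\ge0$ bad if $\langle S\rangle_t\le v$ and $S_t>\psi(v)$ for some $t$. The probability that some $v$ is bad is at most $\delta/(2K+1)$. The probability that some $v\ge v'$ is bad tends to $0$ as $v'\to\infty$, uniformly in $S$.*

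*Proof.* For increments at most $B$, Freedman's (1975) inequality states that

$$\mathbb P\{\exists t:S_t\ge y,\ \langle S\rangle_t\le v\}\le\exp\big(-y^2/(2v+2By)\big).$$

Let $x_j=v_0(1+\theta)^j$ and $y_j=\psi(x_j-v_0)\le\theta^2x_j$. The probability that some $v$ with $v_0+v\in[x_j,x_{j+1})$ is bad is at most

$$\exp\Big(-\frac{y_j^2}{2(1+3\theta)x_j}\Big)\le e^{-\Lambda_0}\big(1+j\log(1+\theta)\big)^{-1-\theta}.$$

The sum over $j\ge0$ is at most $3e^{-\Lambda_0}/\theta^2=\delta/(2K+1)$, and its tails vanish. ∎

**Lemma 7.** *If the increments $g_{t,i}=G_{t,i}-G_{t-1,i}$ satisfy $g_{t,i}\ge-C$ and $q_{t,i}g_{t,i}\le C$, then $G_{t,i}\le\sum_{s\le t}\langle q_s,g_s\rangle+C\sqrt t$.*

*Proof.* Adding a constant to all increments changes neither $q$ nor the claim. So assume $g\ge0$, and note that $\eta_tg_{t,i}\le C$. Put

$$\Phi_t=\eta_{t+1}^{-1}\log\Big(\frac1{K+1}\sum_ie^{\eta_{t+1}G_{t,i}}\Big).$$

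This expression is nondecreasing in the learning rate, and $\pi_{t,i}\le(1+C\eta_t)q_{t,i}$. Therefore

$$\Phi_t-\Phi_{t-1}\le\langle\pi_t,g_t\rangle+C\eta_t\sum_i\pi_{t,i}g_{t,i}^2\le\langle q_t,g_t\rangle+C\eta_t\Big(1+\sum_ig_{t,i}\Big).$$

The right side is at most $C$, and $G_{t,i}\le\Phi_t+C\sqrt t$. Thus $G_{t,i}\le Ct$ for all $t$. Summation by parts gives $\sum_{s\le t}\eta_sg_{s,i}\le C\sqrt t$. Now sum the display over rounds. ∎

The next lemma bounds the total cost of the bonuses along any path of sampling probabilities. When $r_0=0$, it says that constant uniform sampling is the worst path.

**Lemma 8.** *Let $r(s)$ be a piecewise constant distribution on $\{0,\dots,K\}$ with $0<r_i<1$ for $i\ge1$. Put $U_i(s)=\int_0^s(1/r_i-1)$ and $z_i(s)=s^{-1}\int_0^sr_i$. Then*

$$\sum_{i=1}^K\int_0^t\frac{1-r_i}{2\sqrt{U_i}}\,ds\le k\sqrt t+\frac1{2k}\int_0^t\frac{r_0-Kz_0/2}{\sqrt s}\,ds.$$

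*Proof.* Define

$$f(z)=\int_0^z\sqrt{\frac y{1-y}}\,dy,\qquad h(z)=\sqrt{z(1-z)}+\frac{f(z)}2.$$

Then $f$ is convex. Also $h'(z)=\frac12\sqrt{(1-z)/z}$, so $h$ is concave. Jensen's inequality gives $U_i\ge s(1/z_i-1)$. Since $r_i=z_i+s\dot z_i$,

$$\frac{1-r_i}{2\sqrt{U_i}}\le\frac{(1-z_i-s\dot z_i)f'(z_i)}{2\sqrt s}=\frac{h(z_i)}{2\sqrt s}-\frac d{ds}\Big[\frac{\sqrt s}2f(z_i)\Big].$$

Tangent lines at $1/K$ give

$$\sum_{i\ge1}h(z_i)\le Kh(1/K)-\frac{kz_0}2,\qquad\sum_{i\ge1}f(z_i)\ge Kf(1/K)-\frac{z_0}k.$$

As $Kh(1/K)-Kf(1/K)/2=k$, the left side of the lemma is at most

$$k\sqrt t+\frac{\sqrt t\,z_0(t)}{2k}-\frac k4\int_0^t\frac{z_0}{\sqrt s}\,ds.$$

Finally, substitute $\sqrt t\,z_0(t)=\int_0^t(r_0-z_0/2)s^{-1/2}\,ds$. ∎

### A.2 A bound for any bonus rule

Write $b_{t,i}=B_{t,i}-B_{t-1,i}$. Assume $b_{t,i}\ge-C$ and $q_{t,i}b_{t,i}\le C$. Both rules satisfy this, since $\psi'\le1$ and $\omega\le1$. Let

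$$H_{t,i}=\sum_{s\le t}m_s(1-m_s)(1/q_{s,i}-1)\quad(i\ge1),\qquad H_{t,0}=0.$$

We show that with probability at least $1-\delta$, for all $t$ and $i$,

$$R_{t,i}\le\sum_{s\le t}\langle q_s,b_s\rangle+\psi(H_{t,i})-B_{t,i}+4K\beta_t\sqrt{\theta t}+C(\sqrt t+\ell_t).\tag{3}$$

**The sampling distribution.** We have $|p_{t,i}-q_{t,i}|\le\theta^3$ for $i\ge1$, and $p_{t,i}=q_{t,i}$ for light $i$. Mass leaves arm $0$ only if $m_t<1/2$, in which case $q_{t,0}\ge\theta>K\theta^3$. So $p_t$ is a distribution. Note also that $w_{t,i}\ne0$ implies $m_t=\mu_0$.

**Estimation error.** The differences $X_{s,i}-\hat X_{s,i}$ have mean zero, are at most $2/\theta$, and have variance $(X_{s,i}-m_{s,i})^2(1/p_{s,i}-1)$. For light $i$ this is at most $1/q_{s,i}$. For the other alternatives, use $|1/p_{s,i}-1/q_{s,i}|\le2\theta$ and

$$(X-m)^2\le m(1-m)+(1-2m)(X-m)\qquad(X\in[0,1]).$$

The predictable variation is therefore at most $H_{t,i}+N_{t,i}+2\theta t+Y_{t,i}^+$, where $Y_{t,i}=\sum_{s\le t}w_{s,i}(X_{s,i}-\mu_0)$. Lemma 6 and subadditivity give

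$$\sum_{s\le t}X_{s,i}\le G_{t,i}-B_{t,i}+\psi(0)+\psi(H_{t,i})+\psi(2\theta t)+\psi(Y_{t,i}^+).\tag{4}$$

For $i=0$ this holds trivially with $Y_{t,0}=0$.

**Light rounds.** If $s$ is the $j$th light round of arm $i$, then

$$q_{s,i}\big(\sqrt{N_{s,i}}-\sqrt{N_{s-1,i}}\big)=\frac1{\sqrt{N_{s,i}}+\sqrt{N_{s-1,i}}}\le\sqrt\theta\big(\sqrt j-\sqrt{j-1}\big).$$

Since $\hat X_{s,i}\ge-2/\theta$ and $q_{s,i}\hat X_{s,i}\le3$, Lemma 7 applies. With (2) it yields

$$G_{t,i}\le\sum_{s\le t}\langle q_s,\hat X_s+b_s\rangle+K\beta_t\sqrt{\theta t}+C\sqrt t.\tag{5}$$

**Side bets.** Put $\hat y_{s,j}=w_{s,j}(\hat X_{s,j}-\mu_0)$ and $\hat Y_{t,j}=\sum_{s\le t}\hat y_{s,j}$. Then

$$\langle q_s,\hat X_s\rangle=X_{s,I_s}+\xi_s-\theta^4\sum_{j\ge1}u_{s,j}\hat y_{s,j},\qquad\xi_s=\sum_{j\ge0}p_{s,j}m_{s,j}-m_{s,I_s}.$$

A centre $m_{s,j}$ differs from $m_s$ only if $p_{s,j}<\theta$. So $\xi_s$ is a martingale difference with $|\xi_s|\le1$ and variance at most $(K+1)\theta$. Likewise, $\theta^4(Y_{t,j}-\hat Y_{t,j})$ is a martingale whose increments have absolute value at most $2\theta^2\le\sqrt\theta$. Lemma 6 applies to each of these.

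Step 6 is projected online gradient ascent on $[0,1]$ with $|\hat y_{s,j}|\le C$. Its standard guarantee (Zinkevich, 2003) is $\sum_{s\le t}u_{s,j}\hat y_{s,j}\ge\hat Y_{t,j}^+-C\sqrt t$. Consequently, for every $i$,

$$\sum_{s\le t}\langle q_s,\hat X_s\rangle\le\sum_{s\le t}X_{s,I_s}+\psi((K+1)\theta t)+\psi(\theta t)-\theta^4Y_{t,i}^++C\sqrt t.\tag{6}$$

By (2), $\psi(Y_{t,i}^+)-\theta^4Y_{t,i}^+\le C\ell_t$. Adding (4), (5) and (6) proves (3), because $K+1+\sqrt2+\sqrt{K+1}\le4K$.

We used Lemma 6 for $2K+1$ martingales, always with $v\ge\theta t$. So the failure probability is at most $\delta$, and the probability of a failure after round $T$ tends to $0$ uniformly.

### A.3 The two rules

**Rule A.** Treating $q_{s,0}\ge\theta$ and $q_{s,0}<\theta$ separately shows that

$$m_s(1-m_s)(K-1+q_{s,0})\le\kappa+\theta.$$

Hence $H_{t,i}\le a\int_0^t(1-r_i)/q_i$, and so $\psi(H_{t,i})-B_{t,i}\le\psi(0)$ for all $i$. Since $q_i\le r_i$, the argument of $\psi$ at time $s$ is at least $aU_i(s)$. By (2) and Lemma 8 with $r_0=0$,

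$$\sum_{s\le t}\langle q_s,b_s\rangle\le(\beta_t+C)\sum_{i\ge1}\int_0^t\frac{a(1-r_i)}{2\sqrt{aU_i}}\,ds\le(\beta_t+C)\sqrt{(\kappa+\theta)t}.$$

For any $c>\sqrt{2\kappa}$, taking $\theta$ small in (3) gives (1).

**Rule B.** Write $\gamma=\gamma_+$. Since $m_s(1-m_s)\le\sigma^2$, again $\psi(H_{t,i})-B_{t,i}\le\psi(0)$ for $i\ge1$. Lemma 8 with $r=q$ gives

$$\sum_{s\le t}\sum_{i\ge1}q_{s,i}b_{s,i}\le\sigma\beta_t\Big(k\sqrt t+\frac1{2k}\int_0^t\frac{q_0-Kz_0/2}{\sqrt s}\,ds\Big)+C\sqrt t.$$

For $s\le t$ we have $0\le\beta_t-\beta_{\lceil s\rceil}\le C\log(t/s)$. Splitting the integral at $s=\beta_t^2$ shows that $\int_0^t|\beta_t/\sqrt s-\omega|\,ds\le C(\sqrt t+\ell_t)$. Therefore

$$\sum_{s\le t}q_{s,0}b_{s,0}\le\frac{\sigma\beta_t}{2k}\int_0^t\frac{K(z_0+\gamma)/2-q_0}{\sqrt s}\,ds+C(\sqrt t+\ell_t).$$

When the two bounds are added, the terms in $q_0$ and $z_0$ cancel. As $K\le2k^2$, we obtain

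$$\sum_{s\le t}\langle q_s,b_s\rangle\le(1+\gamma)\sigma k\beta_t\sqrt t+C(\sqrt t+\ell_t).$$

It remains to show $B_{t,0}\ge-C\sqrt t$. Let $\zeta=1/(2K)$. We may assume $\zeta^4t\ge\beta_t^2$, since otherwise $R_t\le t\le C\ell_t$. From $q_0=z_0+s\dot z_0$,

$$\int_{\zeta^4t}^t\frac{q_0}{(z_0+\gamma)s}\,ds\le4\log\frac1\zeta+\log\Big(1+\frac1\gamma\Big)=4(K-1).$$

By the Cauchy–Schwarz inequality,

$$\int_{\zeta^4t}^t\frac{z_0+\gamma}{q_0\sqrt s}\,ds\ge\frac{\big(\int_{\zeta^4t}^ts^{-3/4}ds\big)^2}{4(K-1)}=\frac{4(1-\zeta)^2\sqrt t}{K-1}\ge\frac{4\sqrt t}K.$$

On this interval $\omega(s)\ge\beta_{\lceil\zeta^4t\rceil}/\sqrt s$, while $\omega(s)\le\beta_t/\sqrt s$ on all of $(0,t]$. Hence

$$B_{t,0}\ge\frac\sigma k\big(\beta_{\lceil\zeta^4t\rceil}-\beta_t\big)\sqrt t\ge-C\sqrt t.$$

For any $c>c_0(1+\gamma_+)$, taking $\theta$ small in (3) gives (1). This proves Theorem 2. ∎

### A.4 Proof of Remark 4

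We may assume $n\ge\beta_n^2$. Let $\lambda=\sigma\beta_n/(2k\sqrt n)\le1$. Take $b_{t,i}=\lambda(1/q_{t,i}-1)$ for $i\ge1$ and $b_{t,0}=-\lambda$. Then

$$\sum_{s\le n}\langle q_s,b_s\rangle=\lambda(K-1)n=\tfrac12\sigma k\beta_n\sqrt n.$$

For $i\ge1$, inequality (2) gives

$$\psi(H_{n,i})-B_{n,i}\le\frac{\sigma^2(\beta_n+C)^2}{4\lambda}+C\ell_n\le\tfrac12\sigma k\beta_n\sqrt n+C(\sqrt n+\ell_n).$$

Also $-B_{n,0}=\lambda n\le\frac12\sigma k\beta_n\sqrt n$. Now apply (3) with $\theta$ small. ∎

## B Proof of Theorem 5

### B.1 Hiding a good arm

Consider a block of $n$ rounds and a parameter $L$. In B.1 and B.2, $o(1)$ refers to $L\to\infty$ and $n/L\to\infty$, uniformly over algorithms. Fix a continuous function $\Delta$ on $[0,1]$ and set

$$\Gamma=\sigma\sqrt{2nL},\qquad y_s=\bar\mu-\Gamma\int_{(s-1)/n}^{s/n}\Delta.$$

Under the law $Q$, the alternatives' rewards are independent, and Bernoulli($y_s$) in round $s$. Let $x(u)=\mathbf 1\{I_{\lceil un\rceil}=0\}$. For fixed $\tau\in(0,1]$ and $t=\lceil\tau n\rceil$, Chebyshev's inequality and $\mu_0\le\bar\mu$ show that, with $Q$-probability $1-o(1)$,

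$$\sum_{s\le t}(X_{s,I_s}-y_s)\le\Gamma\Big(\int_0^\tau\Delta x+o(1)\Big).\tag{7}$$

For fixed $z\in(0,1/2]$, obtain $P_{\tau,z,i}$ from $Q$ by raising the mean of alternative $i$ in rounds $1,\dots,t$ by

$$d=\frac\Gamma t\sqrt{\frac{\tau(1-z)}z}.$$

**Lemma 9.** *Let $E$ be an event determined by the learner's history up to round $t$. Suppose that $T_i(t)\le zt$ on $E$ and that $Q(E)$ is bounded away from $0$. With $P_{\tau,z,i}$-probability at least $e^{-(1+o(1))L}$, the event $E$ holds and*

$$\sum_{s\le t}(X_{s,i}-y_s)\ge\Gamma\Big(\sqrt{\tau(1-z)/z}-o(1)\Big).\tag{8}$$

*Proof.* Define an auxiliary law $Q'$ on the first $t$ rounds. Draw $I_s$ first, and give $X_{s,i}$ mean $y_s$ if $I_s=i$ and mean $y_s+d/(1-z)$ otherwise. Other arms are as under $Q$. The learner's history has the same law under $Q'$ and $Q$.

On $E$, the $Q'$-conditional means of the terms in (8) sum to at least $td$. Their fluctuation is of order $\sqrt n=o(\Gamma)$. So (8) holds on $E$ outside a set of $Q'$-probability $o(1)$.

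Now consider $\log(dQ'/dP_{\tau,z,i})$. Its increments are $O(d)$, so its martingale part has variance $O(L)$. Its conditional means are Bernoulli divergences. Up to factors $1+o(1)$, they equal $d^2/2\sigma^2$ when $I_s=i$ and $(z/(1-z))^2d^2/2\sigma^2$ otherwise. Since $z\le1/2$, their sum on $E$ is at most

$$(1+o(1))\frac{td^2}{2\sigma^2}\Big(z+\frac{z^2}{1-z}\Big)=(1+o(1))L.$$

Thus, with $Q'$-probability at least $Q(E)-o(1)$, both $E$ and (8) hold and the likelihood ratio is at most $e^{(1+o(1))L}$. Changing measure finishes the proof. ∎

### B.2 One block

Let $\mathcal I$ consist of the alternatives, together with arm $0$ if $\mu_0\ge1/2$.

**Lemma 10.** *For $0<c<c_-$ there is $D$ such that, whenever $L\ge D$ and $n\ge DL$, some random table of length $n$ has the following properties. It is a mixture of product Bernoulli laws whose means are within $D\sqrt{L/n}$ of $\bar\mu$. For every algorithm,*

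$$\mathbb P\big\{\exists t\in[n/D,n],\ i\in\mathcal I:\ R_{t,i}\ge c\sqrt{tL}\big\}\ge e^{-L}.$$

*Proof.* It suffices to obtain probability $e^{-(1+o(1))L}$ for every $c'<c_-$, since we may then take $c'>c$ and replace $L$ by $(c/c')^2L$. In turn, it suffices to give a list of laws of bounded length such that one of them works for each algorithm. The adversary picks uniformly from the list.

**Case 1: $\mu_0<1/2$.** Take $\Delta=0$, $\tau=1$ and $z=1/K$. Some alternative has $Q\{T_i(n)\le n/K\}\ge1/K$. Intersect this event with (7) and apply Lemma 9. This gives $R_{n,i}\ge\Gamma(k-o(1))$, and $\Gamma k=c_0\sqrt{nL}$.

**Case 2: $\mu_0\ge1/2$.** Put $\nu=K/(2k)$, $A=4(K+1)$ and

$$\Delta(u)=\nu\left[\big(u^{1/4}+1/A\big)^{-2}-\frac1{K(K+1)}\right].$$

For measurable $x:[0,1]\to[0,1]$ define

$$F_*(x)=\int_0^1\Delta(1-x)-k,\qquad F_\tau(x)=\int_0^\tau\Big(\frac\nu{\sqrt\tau}-\Delta\Big)x.$$

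These will measure the excess regret to the default and to a hidden alternative. We claim that some fixed finite set $\mathcal G\subset(0,1]$ satisfies

$$\max\Big\{F_*(x),\ \max_{\tau\in\mathcal G}F_\tau(x)\Big\}\ge k\gamma_-\qquad\text{for every }x.\tag{9}$$

Let $Z$ be exponential with rate $A$. Put $\mathcal T=\min\{1,Z^4\}$ and $\varrho=e^{-A}/(K(K+1))$. Since $\mathbb P\{\mathcal T=1\}=e^{-A}\ge\varrho$, the quantity

$$\bar F(x)=\mathbb E F_{\mathcal T}(x)+\varrho\big(F_*(x)-F_1(x)\big)$$

is a weighted average of $F_*$ and the $F_\tau$. It is affine in $x$, and the coefficient of $x(u)$ is

$$\mathbb P\{\mathcal T\ge u\}\Big(\nu\,\mathbb E[\mathcal T^{-1/2}\mid\mathcal T\ge u]-\Delta(u)\Big)-\varrho\nu.$$

By memorylessness and Jensen's inequality, the conditional expectation is at least $(u^{1/4}+1/A)^{-2}$. Also $\mathbb P\{\mathcal T\ge u\}\ge e^{-A}$. So the coefficient is nonnegative, and $\bar F(x)\ge\varrho(\int_0^1\Delta-k)$. Next,

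$$\int_0^1\big(u^{1/4}+1/A\big)^{-2}du=\int_0^1\frac{4v^3\,dv}{(v+1/A)^2}\ge\int_0^14\Big(v-\frac2A\Big)dv=2-\frac2{K+1}.$$

Since $k=\nu(2-2/K)$, it follows that

$$\bar F(x)\ge\frac{\varrho\nu}{K(K+1)}>k\gamma_-.$$

The functions $\tau\mapsto F_\tau(x)$, extended by $0$ at $\tau=0$, are equicontinuous on $[0,1]$. A sufficiently fine grid $\mathcal G$ therefore gives (9).

Apply (9) to the learner's $x$ under $Q$. One of its $1+|\mathcal G|$ terms is at least $k\gamma_-$ with probability at least $1/(1+|\mathcal G|)$. If this term is $F_*$, then $Q$ itself works, because (7) and $\mu_0=\bar\mu$ give

$$R_{n,0}\ge\Gamma\big(k+F_*(x)-o(1)\big)\ge(c_--o(1))\sqrt{nL}.$$

Suppose instead that the term is $F_\tau$, and let $t=\lceil\tau n\rceil$. Fix a large integer $m$ and round $T_0(t)/t$ down to the nearest $\chi\in\{0,1/m,\dots,1-1/m\}$. Some alternative has $T_i(t)\le zt$, where $z=(1-\chi)/K$. Since $\nu^2\le K$,

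$$\frac{1-z}z\ge K-1+K\chi+K\chi^2\ge(k+\nu\chi)^2.$$

By the pigeonhole principle we may fix $(i,\chi)$ while keeping the probability bounded away from $0$. Intersect with (7) and apply Lemma 9. As $\chi\ge\tau^{-1}\int_0^\tau x-1/m-o(1)$, the resulting event satisfies

$$\frac{R_{t,i}}\Gamma\ge k\sqrt\tau+F_\tau(x)-\frac{\nu\sqrt\tau}m-o(1)\ge\sqrt\tau\Big(k(1+\gamma_-)-\frac\nu m\Big)-o(1).$$

For large $m$ this gives $R_{t,i}\ge c'\sqrt{tL}$. The list consists of $Q$ and the $|\mathcal G|mK$ laws $P_{\tau,z,i}$. ∎

### B.3 Joining the blocks

Fix $c'\in(c,c_-)$ and take $D$ from Lemma 10 for $c'$. Concatenate independent blocks with parameters $(n_j,L_j)$, and let $s_j$ be the number of rounds before block $j$. Given the past, the learner's continuation is itself an algorithm. So block $j$ *succeeds*, meaning that the event of Lemma 10 holds in it, with conditional probability at least $e^{-L_j}$. On success,

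$$R_{s_j+t}\ge c'\sqrt{tL_j}-W_j\qquad\text{for some }t\in[n_j/D,n_j],\tag{10}$$

where $W_j=\max_{i\in\mathcal I}(-R_{s_j,i})$. By the bound on the means, each $-R_{s_j,i}$ with $i\in\mathcal I$ is at most $2D\sum_{l<j}\sqrt{n_lL_l}$ plus a sum of $s_j$ martingale differences bounded by $2$.

**Part (a).** Take $n_j=j^j$ and $L_j=\log j$, starting from a large $j$. Since $\sum_je^{-L_j}=\infty$, Lévy's conditional Borel–Cantelli lemma gives infinitely many successes almost surely.

We have $s_j\le2n_j/j$. By Azuma's inequality, each martingale above exceeds $\sqrt{n_j}$ with probability at most $e^{-j/16}$. Hence $W_j\le o(\sqrt{n_jL_j})$ almost surely. Also $\log\log(s_j+t)\sim L_j$ for $t\in[n_j/D,n_j]$. So (10) proves the claim for the random table, and Fubini's theorem supplies a deterministic one.

**Part (b).** Fix a large integer $\rho$. Take $n_j=\rho^j\lceil D\sqrt{n\ell_n}\rceil$ for $j=1,\dots,J$, where $J$ is the number of such blocks that fit into $n$ rounds. Fill the remaining rounds arbitrarily, and let $L_j=L=\log(J/5\delta)$.

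As $M\to\infty$, the number $J$ is of order $\log(n/\ell_n)$. Since $\log(en)=\log(n/\ell_n)+\log(e\ell_n)$, it follows that $L/\ell_n\to1$. In particular, Lemma 10 applies to every block.

Call a round $t\in[\sqrt{n\ell_n},n]$ a *violation* if $R_t>c\sqrt{t\ell_n}$. We have $s_j\le n_j/(\rho-1)$. By Chebyshev's inequality, $W_j\le O(\sqrt{n_jL/\rho})$ with probability at least $3/4$, where the implied constant depends only on $D$ and $K$. Choose $\rho$ and then $M$ so large that, by (10), this event and a success in block $j$ imply a violation in that block.

Suppose a violation has probability at most $\delta\le1/2$. Then each block begins with a small $W_j$ and no earlier violation with probability at least $1/4$. So the first violation falls in block $j$ with probability at least $e^{-L}/4$. Summing over $j$ gives probability at least $Je^{-L}/4=5\delta/4$, a contradiction. Averaging over the random table gives a deterministic one. ∎
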